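# The Limits of Proof-Carrying Plans: a Classification of Boolean Action Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

The Proof-Carrying Plans (PCP) logic of Hill, Komendantskaya and Petrick certifies sequences of STRIPS actions. It leaves open how to certify richer actions, reusable sub-plans, loops and concurrency. We study this question for every extension of STRIPS by a fixed finite set of Boolean precondition templates and deterministic conditional-effect templates. Templates may be combined freely and applied to any distinct ground atoms. As in the PCP logic, initial states may be partial.

We prove two main results. The first is a classification for four plan formats: flat, hierarchical, looping (with unguarded loops) and concurrent. For each format we give an explicit criterion on the templates. Plan validity is decidable in polynomial time when the criterion holds, and is coNP-hard when it fails. Unless NP = coNP, the criteria therefore identify exactly the languages that have a sound and complete proof system with polynomial-size proofs.

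The second result is a collapse theorem. If no effect can decrease the number of atoms whose values are known, then every hierarchical plan on $n$ atoms has a normal form with at most $3n^2$ updates, followed by a signed permutation of the atoms. The normal form is computable in polynomial time, even when the plan is exponentially long. This extends a quadratic bound of Gál and Robere from comparator gates to all scatter-free gates.

## 1 Motivation

An AI planner receives a description of the available actions, an initial state and a goal, and returns a plan. Planners are large programs, so their output is usually checked independently, for example by the validator VAL [14]. In the *proof-carrying plans* approach [13, 24], a plan $f$ comes with a derivation of a judgement

$$\{P\}\leadsto\{Q\}\mid f .$$

The states $P$ and $Q$ are lists of literals, and an atom that is not listed is unknown. A judgement thus speaks about all worlds compatible with $P$, which makes it reusable.

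The PCP logic [13] covers sequences of STRIPS actions, and its frame rule is confined to single actions. Its authors name larger fragments of the planning language PDDL, looping behaviour and concurrency among their next targets. Sound and complete proof systems for the propositional versions of these extensions certainly exist, since there are finitely many worlds. But a plan can carry its proof only if the proof is short.

Some obstacles are known. Unrestricted conditional effects make validation intractable when the initial state is incomplete [4] or the plan is partially ordered [8, 21]. These results do not say which effects are responsible, or which ones a designer of a logic can safely admit.

We answer this question for all finite sets of Boolean templates that extend STRIPS. Assuming NP ≠ coNP, short proofs exist exactly in the following cases.

- For **concurrent** plans, no effect may pass information from one atom to another.
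- For **looping** plans, all effects must be affine over $\mathbb F_2$.
- For **hierarchical** plans, two further classes are allowed. In both, effects treat information as a resource that cannot be duplicated.
- For **flat** plans, certain monotone languages that duplicate information are allowed as well.

Theorem 1 gives the precise statement. The usual tool for such classifications, Post's lattice, does not apply. It assumes that a value can be used many times, whereas an action overwrites its arguments and may be unable to copy them.

### 1.1 The results by means of an example

Consider a row of slots that may hold blocks, and a pusher with no sensors:

```
(:action push
  :parameters (?x ?y)
  :precondition (not (= ?x ?y))
  :effect (when (and (full ?x) (not (full ?y)))
                (and (not (full ?x)) (full ?y))))
```

On the atoms `full x` and `full y`, this action computes $(x,y)\mapsto(x\wedge y,\ x\vee y)$. Suppose that we add this effect to STRIPS, together with preconditions such as "at most two of these four slots are full".

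A hierarchical plan defines sub-plans and calls them repeatedly, so it may perform exponentially many pushes. We show that each sub-plan has an exact summary with only $O(n^2)$ updates. Every valid judgement about the plan then has a polynomial-size proof.

Small changes to the language have sharp consequences.

- The precondition "$x$ is full if and only if $y$ is full" is harmless.
- The precondition "if $x$ is full then $y$ is full" makes even flat plans coNP-complete to validate. So does an effect that toggles one atom.
- An effect that copies `full x` to an indicator lamp keeps flat plans tractable, but makes hierarchical plans coNP-hard.
- Loops make validation PSPACE-complete.

Each item refers to a single addition to the original example, and each is an instance of Theorem 1.

### 1.2 Structure of the paper

Section 2 defines action languages and states the classification. Section 3 proves the collapse theorem and introduces a logic of plan summaries. Section 4 proves this logic sound and complete and establishes the tractable cases. Section 5 shows that all remaining cases are hard. Section 6 discusses related and future work.

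## 2 Action Languages and Plans

### 2.1 Syntax

**Worlds and states.** Let $V$ be a set of $n$ ground atoms. A *world* is an element of $\{0,1\}^V$. A *state* $P$ is a set of literals over distinct atoms; in [13] these are written $A\mapsto+$ and $A\mapsto-$ and joined by $*$. We write $\langle P\rangle$ for the set of worlds satisfying $P$. A state is *complete* if it mentions every atom.

**Definition 1 (Action Language).** An *action language* $L$ is a finite set of *conditions* $R\subseteq\{0,1\}^k$ and *effects* $g:\{0,1\}^k\to\{0,1\}^k$, of various arities $k\ge1$. We require $L$ to contain STRIPS, that is, the unary conditions $\{0\}$ and $\{1\}$ and the two constant unary effects.

**Steps and actions.** A *step* is a *test* $R(A_1,\dots,A_k)?$ or an *update* $g(A_1,\dots,A_k)$, where the atoms are distinct. An *action* is a finite sequence of steps, executed without interruption. A ground action of the PCP logic consists of unary tests followed by constant updates.

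**Definition 2 (Plan Formats).** A *plan* is a list of definitions, each of one of the forms

$$f:=a,\qquad f:=f_1;f_2,\qquad f:=\rho f_1,\qquad f:=f_1^{*},\qquad f:=f_1\parallel f_2 .$$

Here $a$ is an action, $f_1$ and $f_2$ are defined earlier, and $\rho$ is a permutation of $V$. The plan denotes its last definition. *Hierarchical* plans use the first three forms, *looping* plans the first four, and *concurrent* plans all five. A *flat* plan is an explicitly listed sequence of actions.

The form $\rho f_1$ calls a sub-plan on different atoms.

### 2.2 Possible world semantics

A plan denotes a nonempty set of *runs*, which are finite sequences of actions. The five forms denote a single action, concatenation, renaming, any finite number of repetitions, and arbitrary interleaving. Loops are thus unguarded, and a hierarchical plan has exactly one run.

A test *fails* if the values of its atoms lie outside $R$. An update replaces the values $\bar x$ of its atoms by $g(\bar x)$ and leaves the other atoms unchanged. For convenience, execution continues after a failed test.

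**Definition 3 (Validity).** The judgement $\{P\}\leadsto\{Q\}\mid f$ is *valid* if every run of $f$, started in any world of $\langle P\rangle$, fails no test and ends in $\langle Q\rangle$.

We may assume that $Q$ is empty by appending a test for each of its literals. In all complexity statements $L$ is fixed, and $V,P,Q,f$ form the input.

We say that $L$ has *short proofs* for a format if some polynomial-time proof checker accepts proofs only of valid judgements, and accepts a polynomial-size proof of each valid judgement [11]. This says that validity is in NP. It places no restriction on the rules or assertions that proofs use.

### 2.3 The classification

Tuples are ordered coordinatewise, and $e_i$ is the $i$-th unit vector.

**Definition 4 (Properties of Templates).** An effect is:

- *atomwise* if output $i$ depends only on input $i$, for every $i$;
- *affine* if every output is an affine function over $\mathbb F_2$;
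- *read-once* if no two outputs depend on the same input;
- *non-duplicating* if flipping one input never flips more than one output;
- *monotone* if every output is monotone;
- *disjunctive* (or *conjunctive*) if every output is a constant or a disjunction (or conjunction) of inputs.

A language has one of these properties if all its effects do. A condition $R$ is:

- *convex* if $a\le b\le c$ and $a,c\in R$ imply $b\in R$;
- *locally convex* if, whenever $i\neq j$, $x_i=x_j=0$ and $x,\ x+e_i,\ x+e_i+e_j\in R$, we also have $x+e_j\in R$.

We consider six classes of languages.

| Class | Effects | Conditions |
|---|---|---|
| C1 | atomwise | arbitrary |
| C2 | affine | arbitrary |
| C3 | read-once | arbitrary |
| C4 | monotone and non-duplicating | all locally convex |
| C5 | monotone | all convex |
| C6 | all disjunctive, or all conjunctive | arbitrary |

**Theorem 1 (Classification).** *For every action language $L$, validity has the following complexity.*

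| Plans | In P if $L$ belongs to | Otherwise |
|---|---|---|
| concurrent | C1 | coNP-hard |
| looping | C2 | PSPACE-complete |
| hierarchical | C2, C3 or C4 | coNP-hard |
| flat | C2, C3, C4, C5 or C6 | coNP-complete |

*Hence, unless NP = coNP, $L$ has short proofs for a format exactly when it belongs to a class listed for that format.*

Membership in each class can be read from the truth tables of the templates.

## 3 A Logic of Plan Summaries

In the PCP logic, composing two judgements can discard information, and this is why its frame rule is restricted [13]. We instead give each sub-plan a *summary* from which all its valid judgements follow. The difficulty is to keep summaries small under repeated composition.

### 3.1 Lossless effects

**Definition 5 (Lossless Map).** A map $g:\{0,1\}^k\to\{0,1\}^k$ is *lossless* if, for every nonempty $Y\subseteq\{0,1\}^k$, at least as many coordinates are constant on $g(Y)$ as on $Y$. A language is lossless if all its effects are.

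In logical terms, every precondition has a valid postcondition with at least as many literals. These maps correspond to the *scatter-free* gates of Mayr and Subramanian [18]. An update with a lossless effect is a lossless map on worlds.

**Lemma 1 (Lossless Effects).** *Read-once effects are lossless. So are monotone non-duplicating effects.*

*Proof.* Suppose that $j$ inputs vary on $Y$. An output that varies depends on one of them. If $g$ is read-once, at most $j$ outputs can therefore vary.

For the second claim, let $a$ and $b$ be the meet and join of $Y$. They differ in $j$ coordinates, so $g(a)$ and $g(b)$ differ in at most $j$. By monotonicity, $g(Y)$ lies between $g(a)$ and $g(b)$. ∎

A *signed permutation* is a map on worlds that permutes the atoms and negates some of them. For a nonempty set $X$ of worlds, define

$$\Phi(X)=\#\{(\ell,\ell') : \ell,\ell'\text{ are literals and }\ell\to\ell'\text{ holds throughout }X\}.$$

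There are $4n^2$ pairs of literals, and any one world refutes $n^2$ of the implications. Hence $0\le\Phi(X)\le3n^2$.

**Lemma 2 (Growth of Implications).** *Let $t$ be a lossless map on worlds that changes only atoms in $K\subseteq V$, and let $X$ be a nonempty set of worlds. Then $\Phi(t(X))\ge\Phi(X)$. If equality holds, $t$ agrees on $X$ with a signed permutation that changes only atoms in $K$.*

*Proof.* For each literal $\ell$, put

$$H_\ell=\{w\in X: w\models\ell\},\qquad H'_\ell=\{w\in X: t(w)\models\ell\}.$$

For $Y\subseteq X$, let $\alpha(Y)=\#\{\ell:Y\subseteq H_\ell\}$ and $\beta(Y)=\#\{\ell:Y\subseteq H'_\ell\}$. If $Y$ is nonempty, these count the atoms that are constant on $Y$ and on $t(Y)$. If $Y$ is empty, both equal $2n$. So $\alpha\le\beta$, and

$$\Phi(X)=\sum_\ell\alpha(H_\ell)\ \le\ \sum_\ell\beta(H_\ell)\ =\ \sum_\ell\alpha(H'_\ell)\ \le\ \sum_\ell\beta(H'_\ell)=\Phi(t(X)).$$

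The middle equality is contraposition: $H_\ell\subseteq H'_{\ell'}$ holds if and only if $H'_{\neg\ell'}\subseteq H_{\neg\ell}$.

Suppose that equality holds throughout. Then $\alpha(Y)=\beta(Y)$ whenever $Y$ belongs to one of the multisets $\{H_\ell\}$ and $\{H'_\ell\}$. We claim that these multisets coincide. Otherwise, take an inclusion-maximal set $Y$ whose two multiplicities differ. Its proper supersets contribute equally to $\alpha(Y)$ and $\beta(Y)$, while $Y$ itself does not. Thus $\alpha(Y)\ne\beta(Y)$, a contradiction.

The unordered complementary pairs $\{H_A,H_{\neg A}\}$, for $A\in V$, therefore form the same multiset as the pairs $\{H'_A,H'_{\neg A}\}$. For $A\notin K$ the two pairs are equal and can be cancelled. Matching the remaining pairs gives a permutation $\lambda$ of $K$ such that each $H'_A$ is $H_{\lambda(A)}$ or $H_{\neg\lambda(A)}$. This is the required signed permutation. ∎

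In any sequence of lossless maps, of any arity, all but at most $3n^2$ thus act as signed permutations on the worlds that reach them. We next make this effective.

### 3.2 Normalisation of plans

A *signed step* applies a template to literals of distinct atoms. It reads the truth values of these literals and, if it is an update, assigns new truth values to them. Signed updates inherit the lossless and read-once properties from their templates. Conjugating a signed step by a signed permutation gives another signed step.

Let $d$ be the largest arity of a condition in $L$.

**Definition 6 (Normal Form).** A *normal form* is a pair $(s,\pi)$, where $s$ is a sequence of signed steps with at most $3n^2$ updates and $\pi$ is a signed permutation. No test may occur twice in $s$ without an update in between. The pair is executed by running $s$ and then applying $\pi$.

A normal form has $O(n^{d+2})$ steps. It *represents* a hierarchical plan if, from every world, the two produce the same final world, and one fails a test exactly when the other does.

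**Theorem 2 (Collapse).** *If $L$ is lossless, every hierarchical plan is represented by a normal form that can be computed in polynomial time.*

*Proof.* We first normalise an explicit sequence of signed steps and signed permutations. Reading from left to right, we maintain:

- a pair $(s,\pi)$ that represents the part already read;
- a 2-CNF whose set $X$ of models contains every world produced by $s$.

Initially $s$ is empty, $\pi$ is the identity, and $X$ contains all worlds. A signed permutation is absorbed into $\pi$. A signed step is conjugated by $\pi$, giving the signed step $t$ that has the same result when executed before $\pi$. There are three cases.

1. If $t$ is a test, append it to $s$, unless it already occurs in $s$ with no later update.
2. If $t$ is an update that agrees on $X$ with a signed permutation $\sigma$ of its own atoms, replace $\pi$ by $\pi\circ\sigma$.
3. Otherwise, append $t$ to $s$. Replace the 2-CNF by the conjunction of all implications $\ell\to\ell'$ that hold throughout $t(X)$.

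Each case preserves both invariants. In case 3, the new set of models contains $t(X)$ and satisfies exactly the same implications. By Lemma 2, $\Phi$ strictly increases. So case 3 occurs at most $3n^2$ times.

Let $t$ have arity $k$. To recognise case 2, we determine which of the $2^k$ valuations of its atoms occur in $X$. To decide whether an implication fails on $t(X)$, we try all valuations of at most $k+2$ atoms. Each query is an instance of 2-SAT, so the procedure takes polynomial time.

Now process the definitions of a hierarchical plan in order. Normalise each action directly. For $f_1;f_2$, normalise the concatenation of the two normal forms. For $\rho f_1$, rename the atoms. Every result has $O(n^{d+2})$ steps, so the total time is polynomial. ∎

### 3.3 Summaries of affine plans

For affine languages we use the linear-algebra method of Karr [15] and Müller-Olm and Seidl [20].

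Let $\mathcal P$ be the space of polynomial functions $\mathbb F_2^V\to\mathbb F_2$ of degree at most $d$. Its dimension is $O(n^d)$. A run $u$ induces an affine map $\llbracket u\rrbracket$ on worlds, and hence a linear operator $p\mapsto p\circ\llbracket u\rrbracket$ on $\mathcal P$. Each occurrence of a test in $u$ has a *failure function*, which is $1$ on exactly the initial worlds from which that test fails. This function belongs to $\mathcal P$.

Let $T(f)$ be the span of the operators of all runs of $f$, and let $Z(f)$ be the span of all their failure functions.

**Lemma 3 (Affine Summaries).** *If $L$ is affine and $f$ is a looping plan, bases of $T(f)$ and $Z(f)$ can be computed compositionally in polynomial time.*

*Proof.* Actions are handled directly, and renaming just renames variables. Writing a product of spaces for the span of all products, we have

$$T(f_1;f_2)=T(f_1)T(f_2),\qquad Z(f_1;f_2)=Z(f_1)+T(f_1)Z(f_2),$$

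$$T(f^*)=\sum_{i\ge0}T(f)^i,\qquad Z(f^*)=T(f^*)Z(f).$$

Products can be computed on bases. Each partial sum for $T(f^*)$ is obtained from the previous one by multiplying by $T(f)$ and adding the identity. The sums therefore stabilise within $(\dim\mathcal P)^2$ rounds. ∎

### 3.4 Rules

Let $L$ be affine or lossless. A *summary* $\Sigma$ is a pair $(T,Z)$ if $L$ is affine, and a normal form otherwise. The preceding proofs define polynomial-time operations $\Sigma(a)$, $\Sigma_1\cdot\Sigma_2$ and $\rho\Sigma$, and in the affine case also $\Sigma^*$. The rules are:

$$\frac{}{\vdash a:\Sigma(a)}\ \text{ApplyAction}\qquad
\frac{\vdash f_1:\Sigma_1\quad\vdash f_2:\Sigma_2}{\vdash f_1;f_2:\Sigma_1\cdot\Sigma_2}\ \text{Composition}$$

$$\frac{\vdash f:\Sigma}{\vdash\rho f:\rho\Sigma}\ \text{Rename}\qquad
\frac{\vdash f:\Sigma}{\vdash f^*:\Sigma^*}\ \text{Loop (affine only)}$$

$$\frac{\vdash f:\Sigma\qquad\Sigma\text{ entails }(P,Q)}{\vdash\{P\}\leadsto\{Q\}\mid f}\ \text{Instance}$$

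A normal form *entails* $(P,Q)$ if it takes every world of $\langle P\rangle$ into $\langle Q\rangle$ without failure. A pair $(T,Z)$ entails $(P,Q)$ if every function in $Z$, and every function $\tau(1-\ell)$ with $\tau\in T$ and $\ell\in Q$, vanishes on $\langle P\rangle$. A line of a derivation may be used more than once.

## 4 Soundness, Completeness and Tractability

### 4.1 Hierarchical and looping plans

**Lemma 4 (One Chain Suffices).** *Let $L$ belong to C4, and let $f$ be hierarchical. Let $w_0<\dots<w_m$ lead from the least to the greatest world of $\langle P\rangle$, changing one atom at a time. If $f$ fails no test and ends in $\langle Q\rangle$ from each $w_i$, then $\{P\}\leadsto\{Q\}\mid f$ is valid.*

*Proof.* We may assume that $Q$ is empty. Consider an occurrence of a test with condition $R$, and let $h(w)$ be the tuple it reads when the run starts in $w$. The map $h$ is monotone and non-duplicating, since composition and projection preserve these properties.

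After deleting repetitions, $h(w_0),\dots,h(w_m)$ is therefore a path in $R$ that raises one coordinate at a time. By local convexity, exchanging two consecutive raises gives another path in $R$. Such exchanges produce every order of the raises. So $R$ contains the whole interval between $h(w_0)$ and $h(w_m)$. By monotonicity, this interval contains $h(w)$ for every $w\in\langle P\rangle$. ∎

**Theorem 3 (Soundness and Completeness).** *Let $L$ be affine and $f$ looping, or let $L$ be lossless and $f$ hierarchical. Then $\{P\}\leadsto\{Q\}\mid f$ is derivable if and only if it is valid.*

*A derivation needs one summary per definition of $f$, each of size polynomial in $n$, and one use of Instance. It can be found and checked in polynomial time if $L$ belongs to C2, C3 or C4, or if $P$ is complete.*

*Proof.* By Theorem 2 and Lemma 3, the first four rules compute a summary of $f$. By construction, this summary entails $(P,Q)$ exactly when the judgement is valid. Lemma 1 shows that the languages in C3 and C4 are lossless. It remains to decide entailment.

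*Case C2.* It suffices to consider bases of $T$ and $Z$. Substitute the values given by $P$ into each relevant multilinear polynomial, and check that all coefficients vanish.

*Case C3.* The outputs of a read-once update depend on disjoint sets of inputs. Such an update therefore maps each set $\langle S\rangle$ *onto* a set $\langle S'\rangle$, and $S'$ can be read from its truth table. Signed permutations have the same property. Propagate $P$ through the normal form. Check each test on all valuations of its atoms allowed by the current state, and check that the final state contains $Q$.

*Case C4.* Run the normal form on the at most $n+1$ worlds of Lemma 4.

*Case $P$ complete.* If $L$ is not affine, run the normal form on the one world of $\langle P\rangle$. ∎

The frame rule is consequently admissible for whole plans, with the usual side condition. We may add a literal to both $P$ and $Q$ if its atom occurs in neither state and in no update of any run of $f$. This preserves validity, so the same summary proves the framed judgement.

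### 4.2 Flat plans

**Lemma 5 (Monotone Flat Plans).** *For $L$ in C5 or C6, validity of flat plans is in P.*

*Proof.* Assume that $Q$ is empty. For C5, run the plan on the least and greatest worlds of $\langle P\rangle$. From any other world, each test reads a tuple between the two tuples obtained in these runs. By convexity, the two runs suffice.

For a disjunctive language, the current value of each atom is a constant or a disjunction of atoms left unknown by $P$. Compute these expressions step by step. Given a test and a tuple $b$ that violates it, set to $0$ every unknown atom occurring in a disjunction that $b$ requires to be $0$. Set all other unknown atoms to $1$. If any world of $\langle P\rangle$ produces $b$, this one does. The conjunctive case is dual. ∎

### 4.3 Concurrent plans

**Lemma 6 (Atomwise Concurrent Plans).** *For $L$ in C1, validity of concurrent plans is in P.*

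*Proof.* Assume that $Q$ is empty, and fix a condition $R$ of arity $k$. For each of the at most $n^k$ tuples $K$ of distinct atoms, we decide whether a test $R(K)?$ can fail. The values on $K$ evolve independently of all other atoms.

The *type* of an action records two things: the $k$ unary maps that it applies to $K$, and the valuations of $K$ on entry for which one of its tests $R(K)?$ fails. There are constantly many types.

The *count* of a sequence records whether each type occurs zero times, once, a positive even number of times, or an odd number of times greater than one. Counts form a finite commutative monoid under addition. A *profile* of a run is the tuple of counts obtained by cutting it into $2k+3$ consecutive, possibly empty, pieces.

Let $\Pi(f,K)$ be the set of all profiles of all runs of $f$. It has constant size, and can be computed for all $K$, one definition at a time:

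- A single action may be placed in any one piece.
- For $f_1\parallel f_2$, take all sums of a profile of $f_1$ and a profile of $f_2$.
- For $f_1;f_2$, take those sums for which, for some $i$, the first profile is zero after position $i$ and the second is zero before position $i$.
- For $f^*$, close the zero profile under this sequencing operation with $\Pi(f,K)$.
- For renaming, use $\Pi(\rho f,K)=\Pi(f,\rho^{-1}K)$.

Call a profile *fatal* for $b\in\{0,1\}^k$ if every sequence of types with that profile fails when started from $b$. This is a fixed finite table. We claim that every run that fails a test $R(K)?$ from $b$ has a profile fatal for $b$.

Mark an action $a$ at which the run fails this test. For each atom of $K$, also mark the last earlier action, if any, that applies a constant map to it. Make each marked action a piece of its own. This needs at most $2k+3$ pieces.

Any sequence with the same profile has the same marked types in the same order. For each atom, the pieces between its marked action (or the start) and $a$ contain no constant map for that atom, and have the same parity of negations as in the original run. The sequence therefore reaches the type of $a$ with the same valuation, and fails. This proves the claim.

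It now suffices to look in $\Pi(f,K)$ for a profile that is fatal for some $b$ compatible with $P$. ∎

## 5 Hardness of the Remaining Languages

### 5.1 Extracting gates from effects

Throughout this section, $L$ is not atomwise. Some output of an effect then depends on an input in a different position. Setting the other inputs to suitable constants transfers a value, possibly negated, from one atom to another.

Doing this twice, and then clearing the source, gives a *move* $B\Leftarrow A$. It sets $B$ to the old value of $A$, sets $A$ to $0$, and otherwise changes only a constant number of scratch atoms.

We say that $L$ *provides* a gate $h:\{0,1\}^i\to\{0,1\}^j$ if a fixed sequence of updates computes it. The sequence may destroy its inputs and use scratch atoms, which it initialises itself. Using moves, we can place the inputs and outputs on any atoms. A circuit of provided gates and constants in which *each wire is used at most once* thus translates in polynomial time into an action.

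Define

$$\mathrm{COPY}(x)=(x,x),\qquad \mathrm{SPAN}_D(x_1,\dots,x_D)=\Big(\bigwedge_i x_i,\ \bigvee_i x_i\Big).$$

**Lemma 7 (Available Gates).**

1. *If $L$ is not monotone, it provides NOT.*
2. *If some effect duplicates (that is, fails to be non-duplicating), $L$ provides COPY.*
3. *A monotone $L$ provides AND unless it is disjunctive, and provides OR unless it is conjunctive.*
4. *If $L$ is not affine, it provides AND or OR. If it is also not monotone, it provides both.*
5. *If $L$ is not read-once, it provides $\mathrm{SPAN}_D$ for some $D\ge1$.*

*Proof.* (1) Restrict an effect to an edge of the cube along which some output decreases.

(2) Restrict an effect to an edge along which two outputs change. If either is negated, (1) allows us to correct it.

(3) A monotone function that is neither constant nor a disjunction has a minimal true point with at least two ones. Varying two of these coordinates, with the others fixed, gives AND. The other claim is dual.

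(4) An effect that is both disjunctive and conjunctive is affine, so the monotone case follows from (3). Otherwise, write a non-affine output as a multilinear polynomial over $\mathbb F_2$. Among its monomials of degree at least two, choose an inclusion-minimal one. Set the variables outside it to $0$, and all but two of those inside it to $1$. The result is $xy$ plus an affine function, which is AND up to negations. Now apply (1).

(5) Choose an effect that is not read-once. Among the subcubes on which two of its outputs $p,q$ depend on a common input, take one of least dimension $D$. If $D=1$, apply (2). So assume $D\ge2$, and work inside this subcube.

A *$p$-edge* is an edge along which $p$ changes, and similarly for $q$. Call a direction *shared* if it has both a $p$-edge and a $q$-edge. By minimality, such edges cannot lie in a common facet, so they are antipodal. A shared direction therefore has exactly one $p$-edge and exactly one $q$-edge.

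Let $i$ be shared, with $p$-edge $e$, and let $j\ne i$. The square spanned by $e$ and direction $j$ contains an even number of $p$-edges. The edge opposite $e$ is not a $p$-edge, so the square has a $p$-edge in direction $j$, and this edge meets $e$. The same holds for $q$. Hence every direction is shared.

There are thus exactly $D$ $p$-edges, and they meet pairwise. The cube has no triangles, so they share a vertex $v$. Up to negation, $p$ is the indicator of $v$, and $q$ is the indicator of the antipode of $v$.

If $L$ is monotone, these are the top and bottom vertices, and $p,q$ are AND and OR in some order. Otherwise, NOT gates bring them into this form. ∎

### 5.2 Four reductions

An *implication test* is a sequence of steps with two input atoms $x,y$ that fails exactly when $x=1$ and $y=0$. It may destroy its inputs.

**Lemma 8 (Flat Plans).** *If $L$ belongs to none of C2–C6, validity of flat plans is coNP-hard.*

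*Proof.* By Lemma 7, $L$ provides AND, OR and some $\mathrm{SPAN}_D$. We first construct an implication test.

*Case 1: $L$ is not monotone.* Compute $\neg x\vee y$ and test it.

*Case 2: $L$ is monotone and non-duplicating.* Since $L$ is outside C4, some condition is not locally convex. Restricting it to a square that witnesses this gives an implication test.

*Case 3: $L$ is monotone and some effect duplicates.* Since $L$ is outside C5, some condition $R$ has $a<b<c$ with $a,c\in R$ and $b\notin R$. Using COPY and OR, put $x\vee y$ in the coordinates where $a$ and $b$ differ, and $y$ in those where $b$ and $c$ differ. Give the remaining coordinates their values in $a$. The resulting tuple is $a$ if $x=y=0$, is $c$ if $y=1$, and is $b$ otherwise. Test it against $R$.

We reduce from satisfiability of CNFs in which every clause is entirely positive or entirely negative. This problem is NP-hard: in any CNF, replace $\neg v$ by a new variable $v'$ and add the clauses $v\vee v'$ and $\neg v\vee\neg v'$.

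Let $c$ range over the positive clauses and $c'$ over the negative ones. For each variable $v$ and each pair $c,c'$ in which $v$ occurs, apply $\mathrm{SPAN}_D$ to fresh unknown atoms. Call the outputs $p_{v,c,c'}\le q_{v,c,c'}$. Then compute

$$F=\bigwedge_{c}\ \bigvee_{v\in c}\ \bigwedge_{c'\ni v}p_{v,c,c'},\qquad
G=\bigvee_{c'}\ \bigwedge_{v\in c'}\ \bigvee_{c\ni v}q_{v,c,c'},$$

and apply the implication test to $F,G$. Each wire is used at most once. Take $P$ and $Q$ empty.

Given a satisfying assignment, give all inputs of the gates for $v$ the value of $v$. Then $F=1$ and $G=0$, so the plan fails.

Conversely, suppose that $F=1$ and $G=0$. Each $c$ contains a variable $v_c$ for which all the values $p_{v_c,c,c'}$ are $1$. Each $c'$ contains a variable $u_{c'}$ for which all the values $q_{u_{c'},c,c'}$ are $0$. An equality $v_c=u_{c'}$ would contradict $p\le q$. Making exactly the variables $v_c$ true therefore satisfies the formula. ∎

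**Lemma 9 (Hierarchical Plans).** *If $L$ is not affine and some effect duplicates, validity of hierarchical plans is coNP-hard, even for complete $P$.*

*Proof.* By Lemma 7, $L$ provides COPY and one of AND and OR. Exchanging the roles of $0$ and $1$ if necessary, we assume that it provides OR.

Take a DNF with terms $t_1,\dots,t_m$ over $x_1,\dots,x_r$. Use atoms $A_{j,i}$ for $1\le j\le m$ and $0\le i\le r$. Initially the atoms $A_{j,0}$ are true and all others are false.

For $b\in\{0,1\}$, the action $a_{i,b}$ does the following for each $j$. It sets $A_{j,i}$ to $0$ if $x_i=b$ falsifies a literal of $t_j$. Otherwise it copies $A_{j,i-1}$ to $A_{j,i}$, preserving the source. Let $f_r$ compute $\bigvee_jA_{j,r}$ and test that it is true, and define

$$f_{i-1}:=a_{i,0};\ f_i;\ a_{i,1};\ f_i\qquad(1\le i\le r).$$

The plan $f_i$ changes no atom $A_{j,i'}$ with $i'<i$. So $f_0$ calls $f_r$ once for each assignment, and at that call $A_{j,r}$ is the truth value of $t_j$. Hence $f_0$ fails no test exactly when the DNF is a tautology. ∎

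**Lemma 10 (Looping Plans).** *If $L$ is not affine, validity of looping plans is PSPACE-complete.*

*Proof.* As before, assume that $L$ provides OR. We reduce from emptiness of the intersection of deterministic finite automata over $\{0,1\}$, which is PSPACE-complete [16].

Use one atom for each automaton state, and initially make exactly the start states true. For a letter $b$, the action $a_b$ computes, for each state, the disjunction of its $b$-predecessors in a temporary atom. It then moves these values back to the state atoms. By determinism, each old value is used once.

Run $(a_0^*;a_1^*)^*$, and then test that the disjunction of all rejecting states is true. This plan is valid exactly when no word is accepted by all the automata.

For the upper bound, guess an initial world and a violating run, one action at a time. It suffices to store the current world and a call stack whose depth is at most the number of definitions. Savitch's theorem gives membership in PSPACE. ∎

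**Lemma 11 (Concurrent Plans).** *If $L$ is not atomwise, validity is coNP-hard even for parallel compositions of flat plans.*

*Proof.* Take a CNF with $r$ variables. Repeat its list of clauses $r+1$ times, obtaining $c_1,\dots,c_M$. Use atoms $A_0,\dots,A_M$ and $B_1,\dots,B_M$, all initially false. Each move below is one action, so the scratch atoms cause no interference.

A controller thread sets $A_0$ to true, performs $A_t\Leftarrow B_t$ for $t=1,\dots,M$, and tests that $A_M$ is false. Each variable $v$ also has a thread. It first performs $B_t\Leftarrow A_{t-1}$ for the clauses $c_t$ containing the literal $v$, in increasing order of $t$. It then does the same for the clauses containing $\neg v$.

If the test fails, the value $1$ has travelled along $A_0,B_1,A_1,\dots,A_M$. This selects a literal from each $c_t$, in increasing order of $t$. The positive moves of a variable all precede its negative moves, so at most one repetition of the clause list selects both of its literals. Some repetition therefore selects consistent literals, and the CNF is satisfiable.

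Conversely, fix a satisfying assignment. Before the controller starts, execute the positive moves of all false variables; they leave the atoms $A_t$ and $B_t$ false. Let the controller set $A_0$. For each $t$ in turn, execute:

1. the move of one true literal of $c_t$;
2. the controller's move $A_t\Leftarrow B_t$;
3. the moves of the other true literals of $c_t$.

The moves in step 3 are harmless, because $A_{t-1}$ and $B_t$ are then false. The value $1$ reaches $A_M$, and the test fails. Any remaining actions are executed afterwards. ∎

### 5.3 Proof of the classification

*Proof of Theorem 1.* Theorem 3 and Lemmas 5 and 6 give the tractable cases. Atomwise languages are affine, so Section 5.1 applies to every remaining case.

Lemmas 10 and 11 settle looping and concurrent plans. Lemma 8 gives hardness for flat plans, and membership in coNP follows by guessing an initial world.

For hierarchical plans, let $L$ lie outside C2, C3 and C4. If some effect duplicates, apply Lemma 9. Otherwise $L$ is non-duplicating. It lies outside C5, since convex conditions are locally convex. It also lies outside C6, since a non-duplicating disjunctive effect is read-once: flipping an input at the all-zero point flips every disjunction that contains it. The conjunctive case is dual. So Lemma 8 applies.

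Finally, a coNP-hard problem belongs to NP only if NP = coNP. ∎

### 5.4 Lessons learnt: duplication and loss

Duplication also obstructs small summaries, without any complexity assumption. Call two flat plans *equivalent* if the same pairs $(P,Q)$ are valid for them. Let $b_L(n)$ be the binary logarithm of the number of equivalence classes on $n$ atoms. In any assertion language, summaries that determine all valid judgements need $\Omega(b_L(n))$ bits in the worst case.

**Theorem 4 (Size of Summaries).** *Let $L$ be any action language.*

1. *If $L$ is affine or lossless, $b_L(n)$ is polynomially bounded, and validity of hierarchical plans from complete states is in P.*
2. *If $L$ is not affine and some effect duplicates, then $b_L(n)=\Omega(2^n/\sqrt n)$, and the same problem is coNP-hard.*
3. *One of these cases applies if $L$ is monotone, or if all its effects have arity at most three.*

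*Proof.* (1) This follows from Theorem 3.

(2) Hardness is Lemma 9. Up to duality, $L$ provides COPY and OR. A plan can therefore test any positive clause over $m=n-O(1)$ atoms without changing them. Distinct families of clauses of size $\lfloor m/2\rfloor$ fail on distinct sets of worlds. Hence $b_L(n)\ge\binom{m}{\lfloor m/2\rfloor}$.

(3) We must show that non-duplicating effects of these kinds are lossless. Lemma 1 covers the monotone ones. For arity at most three, we check that at most $j$ outputs vary on a subcube of dimension $j$. Only $j=2$ needs an argument. Around a square there are at most four output flips, and each varying output flips at least twice. ∎

The collapse theorem fails if "lossless" is weakened to "non-duplicating".

**Example (Loss without Duplication).** Let the effect $\theta(a,b,c,e)$ do nothing if $a+b+c\le1$. Otherwise it clears $a,b,c$, and it also sets $e$ to $1$ if all three were true. Checking the edges of the cube shows that $\theta$ is non-duplicating. We show that STRIPS with $\theta$ has $b_L(n)=n^{\Omega(\log n)}$.

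Let $m=3^h$. Take a complete ternary tree of depth $h$, and give each node $N$ atoms $N[v]$ for $v\in\mathbb Z_m$. A word $u=(u_0,\dots,u_j)$ over $\mathbb Z_m$ labels the nodes of depth at most $j$. The root has label $u_0$. The children $N_1,N_2,N_3$ of a node with depth $i-1$ and label $v$ have labels $u_i$, $v$ and $u_i+v$. Let $w(u)$ be the world whose true atoms are the atoms $N[v]$ where $N$ has depth $j$ and label $v$.

For $S\subseteq\mathbb Z_m^{j+1}$ we define a plan $f_j(S)$ on the atoms of depth at most $j$. It will succeed on the all-false world, fail on $w(u)$ exactly when $u\in S$, and end with all its atoms false in both cases.

The plan $f_0(S)$ tests that the root atoms indexed by $S$ are false, and then clears the root. The plan $f_j(S)$ has one round for each $z\in\mathbb Z_m$. The round applies

$$\theta\big(N_1[z],\,N_2[v],\,N_3[z+v],\,N[v]\big)$$

for all $v$ and all $N$ of depth $j-1$. It then runs $f_{j-1}(\{u':(u',z)\in S\})$.

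Start from $w(u)$. In a round with $z\ne u_j$, no application has two true atoms among its first three arguments, so nothing happens. In round $u_j$, the world becomes $w(u_0,\dots,u_{j-1})$ before the recursive call. The stated properties follow by induction.

We obtain $2^{m^{h+1}}$ inequivalent plans on fewer than $2\cdot9^h$ atoms, as required.

## 6 Conclusions, Related and Future Work

Assuming NP ≠ coNP, we have determined which finite Boolean extensions of STRIPS have short proofs in each of four plan formats. The result supports the resource view of planning taken in [13]. Apart from affine languages, every language in our setting with short proofs for hierarchical plans forbids the duplication of information. For the tractable hierarchical and looping cases, we have given a complete logic with one summary per sub-plan.

**Proof-carrying plans.** The judgements and their possible world semantics come from [13, 24], which prove soundness for sequences of STRIPS actions and formalise it in Agda. Asking which language features rule out a good Hoare logic goes back to Clarke [9]. His obstacle is undecidability, while ours is proof size. Our proofs have not been mechanised.

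**Complexity of plan validation.** Chapman [8] and Nebel and Bäckström [21] separate unconditional from conditional actions for partially ordered plans. Baral, Kreinovich and Trejo [4] treat incomplete initial states. Macro plans and other compact representations of STRIPS plans are studied in [2, 3], where plans that enumerate truth assignments, as in Lemma 9, also appear. Bylander [6] classifies plan *existence* under syntactic restrictions. We know of no earlier classification of plan validity over all finite sets of Boolean conditions and effects.

**Boolean dichotomies.** Theorem 1 follows the tradition of Schaefer [23], Lewis [17] and Böhler et al. [5], who allow variables to be reused freely. Mayr and Subramanian [18, 25] study circuits without fan-out. They introduced the notions that we call non-duplicating and lossless, under the names *adjacency-preserving* and *scatter-free*. Subramanian also classified gate sets by the complexity of circuit evaluation; see [10] for an account. Parts 1–4 of Lemma 7 are standard arguments from these two lines of work. For comparators, the hardness in Lemma 8 is related to the coNP-completeness of verifying sorting networks [22].

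**Comparator circuits.** The closest predecessor of Theorem 2 is due to Gál and Robere [12]. They prove that a comparator circuit on $n$ wires has an equivalent one with at most $n(n-1)/2$ gates, by replacing useless gates with rewirings. We borrow that strategy. Their constant is better, while Lemma 2 applies to all lossless maps. Cavalar and Lu [7] remark that it is unclear how to simplify comparator circuits efficiently, and use a precomputed data structure instead. Tracking a 2-CNF, as in Theorem 2, reaches a quadratic number of gates in polynomial time.

**Program analysis.** The affine case applies the known method of [15, 20]. Lemma 11 is in the spirit of the hardness results of Müller-Olm and Seidl [19] for copying values in parallel programs. The cutting of runs into commutative pieces in Lemma 6 is related to the tractable cases of constrained shuffling studied by Amarilli and Paperman [1].

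**Future work.** Three questions remain open here. First, we have not determined the exact complexity within the two entries of Theorem 1 marked coNP-hard. Second, for complete initial states, Theorem 4 leaves open the hierarchical plans over non-duplicating languages that are not lossless. Third, the classification does not cover effects that may be used only with a designated precondition, variables with more than two values, or guarded loops. The first of these restrictions is present in any fixed PDDL domain, which may therefore be easier than the language generated by its templates.
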